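# The Maximum Diversity Order of Stop-and-Wait Sampling and Routing under Bounded Age Penalties Is $2-2^{1-N}$

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sender that chooses among $N$ routes can keep a monitor fresher than any one route does. We determine how large this benefit can be when one update is in flight at a time, acknowledgments are instantaneous, and each route has an arbitrary i.i.d. delay with finite positive mean. Let the Age of Information (AoI) penalty be any non-decreasing function with values in $[0,1]$, such as the indicator of an age outage. Suppose that every route, used alone with optimal unconstrained sampling, has average penalty at least $\varepsilon$. We prove that every joint sampling and routing policy has average penalty at least $\varepsilon^{2-2^{1-N}}/1536$. Conversely, for age outage, $N\ge2$ and $\varepsilon\le4^{-N-5}$, we construct $N$ such routes on which a zero-wait policy achieves at most $1536\,\varepsilon^{2-2^{1-N}}$. The largest diversity orders of two, three and four routes are therefore $3/2$, $7/4$ and $15/8$. Two companion results follow by the same method. Under i.i.d. link availability and a penalty in $[0,1]$, the optimal cost is at least $1/13$ times the square of the best cost of age-oblivious routing. For the penalty $\Delta^m$ and delays with finite $(m+1)$-th moments, the largest gain over the best single route is $2^{m/2}$ up to a factor $O(m)$, and two routes attain this growth.

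## I. Introduction

### A. Background

The Age of Information is the time since the newest update at a monitor was generated [1]. For one route with random delay, the optimal sampling rule is known: after each delivery, the sender waits until the age reaches a threshold [2], [3].

Many terminals have several routes, for example terrestrial and satellite ones. Lee and Wang [4] and Atasayar, Li, Arı and Uysal [5] studied the joint choice of waiting time and route and derived the structure of optimal policies. Atasayar et al. [6] extended their analysis to non-linear penalties, intermittent links and energy budgets. Pan et al. [7] solved a related slotted problem with two channels.

### B. Motivation

The experiments of [5], [6] show that a route with a worse mean or variance can improve the optimum. In [6, Table III], two routes of almost equal stand-alone cost are combined under a saturating exponential penalty. The cost falls by a factor that grows from about $2.5$ to about $4.1$ as the saturation level increases. It is natural to ask where this growth ends and what a third or fourth route could add. Threshold structure alone does not answer these questions.

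For bounded penalties, the appropriate measure is an exponent, as for diversity in fading channels [9]. If $N$ independent update streams run concurrently, their age outage probabilities multiply [8, Sec. II], so $\varepsilon$ becomes $\varepsilon^N$. The model of [4]–[6] offers no such redundancy. Each update takes one route, its delay is unknown in advance, and a slow update blocks the sender. One might therefore expect the exponent to remain $1$. We show that it can be as large as $2-2^{1-N}$, and no larger.

### C. Related Works and Contributions

The closest works [4]–[6] optimize a given set of routes. We bound the resulting optimum over all sets of routes. To our knowledge, the diversity order of this model has not been determined before.

- **A Universal Converse.** For every non-decreasing penalty in $[0,1]$, $N$ routes of stand-alone cost at least $\varepsilon$ have joint cost at least $\varepsilon^{2-2^{1-N}}/1536$ (Theorem 1). No ordering of the delay distributions is assumed.
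- **A Matching Construction.** For age outage and small $\varepsilon$, a ladder of $N$ routes meets this bound up to an absolute constant (Theorem 2). The same exponent is attained for every bounded penalty that is zero up to a deadline and positive afterwards.
- **Intermittent Links.** For bounded penalties and i.i.d. availability, letting the route depend on the age can at best square the cost, up to a constant. The exponent $2$ is optimal (Theorem 3).
- **High Moments.** The largest factor by which routing improves the $L^m$ norm of the age tends to $\sqrt2$ as $m\to\infty$ (Theorem 4).

We use threshold sampling rules [2], [3] as test policies, and long-run occupation averages as in the theory of constrained MDPs [10]. Our repeated-squaring recursion resembles the layered induction for balanced allocations [11]. A similar balancing of levels produces the number $2-2^{1-M}$ in bandits with $M$ batches [12]. The proofs below do not depend on results from these works.

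## II. System Model

### A. Routes and Delays

We use the update model of [6]. Route $r\in\mathcal N=\{1,\dots,N\}$ has delay distribution $Q_r$ on $[0,\infty)$ with mean $\mu_r\in(0,\infty)$. Under $\mathbb E_r$, the variables $Y$ and $Y'$ are independent with law $Q_r$.

Update $i$ is generated at time $S_i$ and is delivered and acknowledged at $D_i=S_i+Y_i$, with $S_0=Y_0=0$. At time $D_i$ the sender observes a nonempty set $\mathcal R_i\subseteq\mathcal N$ of available routes. It selects a route $R_i\in\mathcal R_i$ and a waiting time $Z_i\ge0$ of finite mean, and sets $S_{i+1}=D_i+Z_i$. Given the past and these choices, $Y_{i+1}$ has law $Q_{R_i}$. Policies are causal and may be randomized and history dependent. The routes are *persistent* if $\mathcal R_i=\mathcal N$ for all $i$.

### B. Age of Information and Age Penalties

The age is $\Delta(t)=t-S_i$ for $D_i\le t<D_{i+1}$. A *penalty* is a non-decreasing function $f:[0,\infty)\to[0,\infty)$, not necessarily continuous. Put $F(x)=\int_0^xf(t)\,dt$. We assume $\mathbb E_rF(x+Y)<\infty$ for all $x$ and $r$, which is automatic when $f$ is bounded.

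The average of the penalty $\mathbf 1\{t>T\}$ is the *age outage* at deadline $T$.

## III. Problem Formulation

### A. Costs and Benchmark

As in [6, Problem 2], the cost of a policy $\pi$ is

$$
J(\pi)=\limsup_{n\to\infty}\frac{\mathbb E\int_0^{D_n}f(\Delta(t))\,dt}{\mathbb E D_n},\qquad \lambda^\star=\inf_\pi J(\pi).
$$

Let $\lambda_r$ be the optimal cost when $r$ is the only route and is always available. The single-route benchmark is $\lambda^{\mathrm s}=\min_r\lambda_r$. No energy budget is imposed on this benchmark; Section VII explains why.

**Problem 1 (Value of Route Diversity).** For a given penalty, determine

$$
\Lambda_N(\varepsilon)=\inf\{\lambda^\star:\ N\text{ persistent routes with }\lambda^{\mathrm s}\ge\varepsilon\}.
$$

The *diversity order* is $\lim_{\varepsilon\to0}\log\Lambda_N(\varepsilon)/\log\varepsilon$, when the limit exists.

### B. Reformulation over Sampling Intervals

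Let $X_i=Y_i+Z_i=S_{i+1}-S_i$, and define

$$
c(x,y)=\int_0^xf(t+y)\,dt=F(x+y)-F(y),
$$

$$
c_r(x)=\mathbb E_r\,c(x,Y),\qquad \varphi_r(x)=\frac{c_r(x)}x,\qquad \tau_r=\mathbb E_rF(Y),
$$

with $\varphi_r(0)$ defined as the limit from the right. The function $c$ is non-decreasing in both arguments, $c(x,y)\ge F(x)$, and $c(x,y)/x$ is non-decreasing in $x$. The function $\varphi_r$ is continuous and non-decreasing.

For a fixed policy, put $T_n=\sum_{i<n}\mathbb EX_i$. For $h\ge0$, write

$$
\langle h(X,R)\rangle=\lim_n\frac1{T_n}\sum_{i<n}\mathbb E\,h(X_i,R_i),\qquad \rho_r=\langle\mathbf 1\{R=r\}\rangle .
$$

Each proof uses finitely many functions $h$. The limits are taken along one subsequence on which all of these averages converge in $[0,\infty]$.

**Lemma 1.** *Let $J(\pi)=\lambda<\infty$. Then $\rho_r<\infty$ for every $r$, and*

$$
\langle X\rangle=1,\qquad \langle c_R(X)\rangle\le\lambda,\qquad \sum_r\rho_r\tau_r\le\lambda. \tag{1}
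$$

*If $h\ge0$ is non-decreasing and integrable under every $Q_r$, then*

$$
\sum_r\rho_r\,\mathbb E_rh(Y)\le\langle h(X)\rangle. \tag{2}
$$

*Moreover, $\lambda_r\ge\varepsilon$ whenever some non-decreasing $Q_r$-integrable $h\ge0$ satisfies*

$$
c_r(x)+\mathbb E_rh(Y)\ge\varepsilon x+h(x)\quad\text{for all }x\ge0. \tag{3}
$$

*Proof.* See Appendix A.

## IV. Main Results

Throughout, $d_N=2-2^{1-N}$.

### A. The Diversity Order of $N$ Routes

**Theorem 1 (Converse).** *For every penalty with values in $[0,1]$, every set of $N$ routes and every availability process,*

$$
\lambda^\star\ge\frac{(\lambda^{\mathrm s})^{d_N}}{1536}.
$$

*Proof Sketch.* A route is cheap only while the age is below some level. It is costly on its own because it sometimes produces a delay above that level and then a second, longer delay. A good joint policy can afford very few of the longer delays. It must therefore cross the level often, after which it needs another route.

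If $s$ is the share of time spent at one level, the share at the next level is at least of order $s^2(\lambda^{\mathrm s})^2/\lambda^\star$. One of the $N$ routes must also handle the largest ages, which leaves $N-1$ squarings. Section V gives the full proof.

**Theorem 2 (Achievability).** *Let $N\ge2$, $0<\varepsilon\le4^{-N-5}$ and $\delta=2^{-N-2}$. There are $N$ persistent routes, each with at most three delay values in $[1/4,2]$, such that:*

1. *on each route alone, every sampling policy has age outage at least $\varepsilon$ at deadline $1+\delta$, and hence at deadline $1$;*
2. *a deterministic stationary zero-wait routing policy has age outage at most $1536\,\varepsilon^{d_N}$ at deadline $1$.*

*Proof.* See Section VI.

**Corollary 1.** *Let $N\ge2$. For age outage and $0<\varepsilon\le4^{-N-5}$,*

$$
\frac{\varepsilon^{d_N}}{1536}\le\Lambda_N(\varepsilon)\le1536\,\varepsilon^{d_N}.
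$$

*Every bounded penalty that vanishes on $[0,T]$ and is positive on $(T,\infty)$, for some $T>0$, has diversity order exactly $d_N$.*

*Proof.* Rescale so that $T=1$ and $f\le1$. The first claim combines the two theorems. For the second, note that $f(1+\delta)\mathbf 1\{t>1+\delta\}\le f(t)\le\mathbf 1\{t>1\}$. Apply Theorem 1, and Theorem 2 with $\varepsilon/f(1+\delta)$ in place of $\varepsilon$. ∎

In particular, $\log_2\log_2(1/\varepsilon)+O(1)$ suitably chosen routes are necessary and sufficient to turn outage $\varepsilon$ into $O(\varepsilon^2)$.

### B. Intermittent Links

When links are intermittent, using one route throughout may be impossible. A natural benchmark then allows the route to depend on availability but not on age.

Call a policy *age-oblivious* if $R_i$ is drawn from a fixed kernel $\nu(\cdot\mid\mathcal R_i)$, independently of the past. Its waiting times are unrestricted and may depend on $R_i$. An example is the rule of [6] that picks the available route of least mean delay. Let $\lambda^{\mathrm o}$ be the infimum cost of age-oblivious policies.

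**Theorem 3.** *Let $0\le f\le1$. Suppose the sets $\mathcal R_i$ are i.i.d., with $\mathcal R_i$ independent of the past, including $Y_i$. Then, for any number of routes,*

$$
\lambda^\star\ge\frac{(\lambda^{\mathrm o})^2}{13}.
$$

*No such bound holds for all $N$ with an exponent below $2$, even if the constant may depend on $N$.*

*Proof.* See Appendix C.

### C. Power Penalties

For $f(t)=t^m$, let $\Gamma_m$ be the supremum of $\lambda^{\mathrm s}/\lambda^\star$ over all finite sets of persistent routes with finite $(m+1)$-th moments.

**Theorem 4.** *For every real $m\ge1$,*

$$
\frac{2^{m/2}}{12(m+1)}\le\Gamma_m\le51(m+1)\,2^{m/2}.
$$

*Two routes suffice for the lower bound. In particular, $\Gamma_m^{1/m}\to\sqrt2$.*

*Proof.* See Appendix D.

## V. Proof of the Converse

We first record what a large stand-alone cost implies about a delay distribution.

For a route or a mixture of routes with law $Q$, define $\mathbb E_Q$, $c_Q$, $\varphi_Q$ and $\tau_Q$ as before. Call $Q$ *$\varepsilon$-costly* if, with i.i.d. delays of law $Q$, every threshold rule $X_i=\max\{v,Y_i\}$ with $v>0$ has cost at least $\varepsilon$. Every route is $\lambda^{\mathrm s}$-costly. Define

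$$
w_Q(y)=\frac1y\,\mathbb E_Q\big[c(y,Y');\,Y'\ge y\big]\quad(y>0),\qquad w_Q(0)=0 .
$$

Then $w_Q\le\varphi_Q$. If $f\le1$, then also $w_Q(y)\le\mathbb P_Q(Y\ge y)$.

**Lemma 2.** *If $Q$ is $\varepsilon$-costly, then for every $v>0$,*

$$
\varepsilon\,\mathbb E_Q\max\{v,Y\}\le2c_Q(v)+\tau_Q+2\,\mathbb E_Q\big[c(Y,Y');\,v<Y\le Y'\big]. \tag{4}
$$

*The last expectation equals $\mathbb E_Q[Yw_Q(Y);Y>v]$.*

**Lemma 3.** *If $f\le1$ and $Q$ is $\varepsilon$-costly, then for all $x,y\ge0$,*

$$
2c_Q(x)+\tau_Q\ge\tfrac\varepsilon2\,c(x,x), \tag{5}
$$

$$
c_Q(x)\ge w_Q(y)\,c(x,x). \tag{6}
$$

Both lemmas are proved in Appendix B.

To prove Theorem 1, let $\varepsilon=\lambda^{\mathrm s}$. We may assume $\varepsilon\in(0,1]$. Fix a policy with cost $\lambda$ and put $K=\lambda/\varepsilon^2$. We must show that $1\le1536K\varepsilon^{2^{1-N}}$.

### A. Two Levels for Each Route

Define

$$
b_r=\min\{x\ge0:\varphi_r(x)\ge\varepsilon/8\}.
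$$

This is finite because $\varphi_r(x)\to\sup f\ge\varepsilon$ as $x\to\infty$. By continuity, $c_r(b_r)=\varepsilon b_r/8$. Define the finite measure

$$
\omega_r(A)=\mathbb E_r\big[Yw_r(Y);\ Y\in A,\ w_r(Y)>\varepsilon/8\big],
$$

and let $\Omega_r$ be its total mass. Since $w_r\le\varphi_r$, this measure is carried by $[b_r,\infty)$.

If $b_r>0$, the right side of (4) at $v=b_r$ is at most

$$
\tfrac\varepsilon4b_r+\tau_r+\tfrac\varepsilon4\mathbb E_r[Y;Y>b_r]+2\Omega_r\le\tfrac\varepsilon2\mathbb E_r\max\{b_r,Y\}+\tau_r+2\Omega_r .
$$

Hence

$$
\varepsilon b_r\le2\tau_r+4\Omega_r, \tag{7}
$$

which also holds trivially if $b_r=0$.

If $\Omega_r>0$, let $\alpha_r$ be a median of $w_r$ under $\omega_r$. If $\Omega_r=0$, let $\alpha_r=\varepsilon/8$. In both cases $\alpha_r\ge\varepsilon/8$ and

$$
\omega_r\{w_r\ge\alpha_r\}\ge\Omega_r/2,\qquad\omega_r\{w_r\le\alpha_r\}\ge\Omega_r/2. \tag{8}
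$$

When $\Omega_r>0$, some $y$ satisfies $\varphi_r(y)\ge w_r(y)\ge\alpha_r$. Thus the second level

$$
t_r=\min\{x\ge0:\varphi_r(x)\ge\alpha_r\}
$$

is finite in both cases. It satisfies $t_r\ge b_r$ and $\{w_r\ge\alpha_r\}\subseteq[t_r,\infty)$. Using (6) when $\Omega_r>0$ and (5) when $\Omega_r=0$, we also get

$$
c_r(x)+\tau_r\ge\alpha_r\,c(x,x)\quad\text{for all }x\ge0. \tag{9}
$$

### B. Ordering the Routes

Let $j$ be a route with the smallest $\alpha_r$. Set $z_j=b_j$, and $z_r=t_r$ for $r\ne j$. Relabel the routes so that $z_1\le\dots\le z_N$, keeping the name $j$ for the distinguished route, and put $z_0=0$. For every $r$,

$$
z_r\ge b_r,\qquad\omega_r([z_r,\infty))\ge\Omega_r/2. \tag{10}
$$

Let $g=\min_r\varphi_r$ and $\alpha=\min\{\alpha_j,\varphi_j(z_N)\}$. Since $z_N\ge b_j$, we have $\alpha\ge\varepsilon/8$. For $x\ge z_N$ and $r\ne j$ we have $\varphi_r(x)\ge\alpha_r\ge\alpha_j$. Therefore

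$$
g(x)\ge\min\{\alpha_j,\varphi_j(x)\}\ge\alpha\quad\text{for }x\ge z_N. \tag{11}
$$

Define

$$
s_k=\langle X\mathbf 1\{X\ge z_k\}\rangle,\qquad L_r=\mathbb E_r[Y;Y\ge z_r],\qquad M_r=\mathbb E_r\,c(Y,Y),
$$

$$
a=\frac{8\alpha}\varepsilon\ge1,\qquad B=\frac{64\lambda}{\alpha\varepsilon}=\frac{512K}a .
$$

Then $s_0=1$, and (1) and (11) give

$$
s_N\le\lambda/\alpha\le B\varepsilon. \tag{12}
$$

Apply (2) first to $x\mathbf 1\{x\ge z_k\}$ and then to $c(x,x)$. Together with (9) and (1), this gives

$$
\sum_{r\ge k}\rho_rL_r\le s_k,\qquad\sum_r\rho_rM_r\le\frac{2\lambda}\alpha. \tag{13}
$$

Now consider an interval with $X\ge z_{k-1}$ and $R=r$. If $X\ge b_r$, then $X\le8c_r(X)/\varepsilon$. Otherwise $z_r\ge b_r>X\ge z_{k-1}$, which forces $r\ge k$. Averaging gives

$$
s_{k-1}\le8K\varepsilon+\sum_{r\ge k}\rho_rb_r,\qquad1\le k\le N. \tag{14}
$$

### C. A Square-Root Recursion

For $0<y\le y'$ we have $c(y,y')\le(y/y')\,c(y',y')$. By (10),

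$$
b_r\Omega_r\le2b_r\,\mathbb E_r\big[c(Y,Y');\,z_r\le Y\le Y'\big]\le2L_rM_r .
$$

Multiplying (7) by $b_r$ yields $\varepsilon b_r^2\le2\tau_rb_r+8L_rM_r$. Hence

$$
b_r\le\frac{2\tau_r}\varepsilon+\sqrt{\frac{8L_rM_r}\varepsilon}.
$$

By the Cauchy–Schwarz inequality and (13),

$$
\sum_{r\ge k}\rho_rb_r\le\frac2\varepsilon\sum_{r\ge k}\rho_r\tau_r+\frac12\sqrt{Bs_k}. \tag{15}
$$

Substituting into (14) and using (1),

$$
s_{k-1}\le10K\varepsilon+\tfrac12\sqrt{Bs_k},\qquad1\le k\le N. \tag{16}
$$

Iterating (16) alone would give the weaker exponent $2-2^{-N}$. The next step removes one square root.

### D. A Linear Step at the Distinguished Route

Take $y$ with $w_j(y)\le\alpha_j$, so that $w_j(y)\le\min\{\alpha_j,\varphi_j(y)\}$. If $y\le z_N$, this minimum is at most $\alpha$. If $y>z_N$, it is at most $g(y)$ by (11). Since $\omega_j$ is carried by $[z_j,\infty)$, the second inequality in (8) gives

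$$
\Omega_j\le2\alpha L_j+2\,\mathbb E_j[Yg(Y)].
$$

By (2) and (1), $\rho_j\mathbb E_j[Yg(Y)]\le\langle Xg(X)\rangle\le\lambda$. By (13), $\rho_jL_j\le s_j$. Thus (7) implies

$$
\rho_jb_j\le\frac{2\rho_j\tau_j}\varepsilon+as_j+8K\varepsilon .
$$

Insert this into (14) with $k=j$, and bound the routes $r>j$ by (15). With the convention $s_{N+1}=0$, we obtain

$$
s_{j-1}\le18K\varepsilon+as_j+\tfrac12\sqrt{Bs_{j+1}}. \tag{17}
$$

### E. Solving the Recursion

We repeatedly use the following fact: if $s_k\le C\varepsilon^\theta$ and $s_{k-1}\le\sqrt{Cs_k}$, then $s_{k-1}\le C\varepsilon^{\theta/2}$.

**Case 1: $s_\ell\le36K\varepsilon$ for some $0\le\ell\le N-1$.** Take the smallest such $\ell$. For $1\le k\le\ell$, the first term in (16) is at most $s_{k-1}/2$. Hence $s_{k-1}\le\sqrt{Bs_k}\le\sqrt{512Ks_k}$. After $\ell$ steps,

$$
1=s_0\le512K\varepsilon^{2^{-\ell}}\le512K\varepsilon^{2^{1-N}} .
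$$

**Case 2: $s_\ell>36K\varepsilon$ for all $0\le\ell\le N-1$.** Now (16) gives $s_{k-1}\le\sqrt{Bs_k}$ for every $1\le k\le N$. Starting from (12), we get $s_k\le B\varepsilon^{2^{k-N}}$. The first term in (17) is at most $s_{j-1}/2$, so

$$
s_{j-1}\le2as_j+\sqrt{Bs_{j+1}}\le3aB\,\varepsilon^{2^{j-N}}=1536K\varepsilon^{2^{j-N}} .
$$

Since $B\le1536K$, a further $j-1$ square-root steps give $1=s_0\le1536K\varepsilon^{2^{1-N}}$.

In both cases $\lambda=K\varepsilon^2\ge\varepsilon^{d_N}/1536$. This proves Theorem 1. ∎

## VI. Proof of Achievability

### A. The Ladder of Routes

Let $x_k=\frac12-2^{-k-1}$ for $1\le k\le N$, so that $x_1=\frac14$. For $k<N$, put

$$
p_k=\tfrac14\,\varepsilon^{2^{k-N}},\qquad q_k=\frac{2^{k+3}\varepsilon}{p_k}=2^{k+5}\varepsilon^{1-2^{k-N}} .
$$

Then $p_k\le\frac14$ and $2\varepsilon\le q_k\le2^{N+4}\sqrt\varepsilon\le\frac12$. Route $k<N$ has delay

$$
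Y=\begin{cases}x_{k+1}&\text{with probability }p_k,\\ 1-x_k&\text{with probability }q_k,\\ 1/4&\text{otherwise.}\end{cases}
$$

Route $N$ has delay $2$ with probability $\varepsilon$ and delay $\frac14$ otherwise.

### B. Each Route Alone

Take $f(t)=\mathbf 1\{t>1+\delta\}$. For route $N$ we have $c_N(x)\ge\varepsilon\,c(x,2)=\varepsilon x$, so (3) holds with $h=0$.

For $k<N$, let $x'=x_k+\delta$. Then $x'\le\frac12$ and $x_{k+1}-x'\ge2^{-k-3}$. Moreover,

$$
c_k(x)\ge q_k\,c(x,1-x_k)=q_k(x-x')^+. \tag{18}
$$

Choose $h(x)=\frac{q_k}2(x-x')^+$. Then $\mathbb E_kh(Y)\ge p_kq_k2^{-k-4}=\varepsilon/2$. Since $q_k\ge2\varepsilon$,

$$
\varepsilon x\le\tfrac\varepsilon2+\varepsilon(x-x')^+\le\mathbb E_kh(Y)+h(x).
$$

By (18), $c_k\ge2h$, and so (3) holds. Thus every route has $\lambda_r\ge\varepsilon$.

### C. The Joint Policy

Take $f(t)=\mathbf 1\{t>1\}$. The policy never waits. It uses route $k$ if the last delay was $x_k$ with $k<N$, and route $N$ otherwise. The delays form a finite Markov chain, which we divide into cycles at deliveries with delay $\frac14$.

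Route $k<N$ is used only when $X=x_k$, and its delay is at most $1-x_k$. These uses therefore cost nothing. A cycle reaches the delay $x_k$ with probability

$$
\sigma_k=p_1\cdots p_{k-1}=4^{1-k}\,\varepsilon^{2^{k-N}-2^{1-N}} .
$$

Hence a cycle uses route $N$ with probability

$$
\sigma_N+\sum_{k<N}\sigma_kq_k=\Big(4^{1-N}+\sum_{k=1}^{N-1}2^{7-k}\Big)\varepsilon^{1-2^{1-N}}\le128\,\varepsilon^{1-2^{1-N}} .
$$

The first use of route $N$ in a cycle has $X\le\frac34$, so it costs $c_N(X)=\varepsilon X\le\frac34\varepsilon$. It is followed on average by $\varepsilon/(1-\varepsilon)$ further uses, each with $X=2$ and cost at most $2$. The expected total for these uses is at most $3\varepsilon$.

The sampling intervals in a cycle sum to at least $\frac14$. By the renewal-reward theorem, the outage is at most

$$
4\cdot3\varepsilon\cdot128\,\varepsilon^{1-2^{1-N}}=1536\,\varepsilon^{d_N}.
$$

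This proves Theorem 2. ∎

## VII. Discussions

### A. Routes with Worse Mean and Variance

In the ladder, route $N$ has mean $\frac14+O(\varepsilon)$ and variance $O(\varepsilon)$. Every other route has excess mean and variance at least of order $\sqrt\varepsilon$. For small $\varepsilon$, route $N$ is therefore the best route by both measures.

Nevertheless, by Theorem 1, removing any one route raises the optimal outage to at least $\varepsilon^{d_{N-1}}/1536$. This is a loss of order $\varepsilon^{-2^{1-N}}$. The effect observed in [5], [6] can thus involve any number of routes at once, each of which is worth an unbounded factor.

### B. Impact of Saturation

The truncated exponential penalties of [6] attain the exponent $d_N$ when they are steep enough. Let

$$
f(t)=\frac{e^{\kappa\min\{t,1+\delta\}}-1}{e^{\kappa(1+\delta)}-1},\qquad\kappa\ge\frac2\delta\ln\frac1\varepsilon .
$$

Then $\mathbf 1\{t>1+\delta\}\le f(t)\le\varepsilon^2+\mathbf 1\{t>1\}$. The ladder therefore has $\lambda^{\mathrm s}\ge\varepsilon$ and $\lambda^\star\le1537\,\varepsilon^{d_N}$.

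Steepness without saturation has no such effect. Take $f(t)=e^t$ and delays with $\mathbb E_re^Y<\infty$, so that $c_r(x)=(e^x-1)\mathbb E_re^Y$. Let $\Phi=\min_r\mathbb E_re^Y$.

For any policy, $u_n=\frac1n\sum_{i<n}\mathbb Ee^{X_i}$ is at least $\Phi-O(1/n)$, and $T_n/n\le\ln u_n$ by Jensen's inequality. Since $(u-1)/\ln u$ is increasing, $\lambda^\star\ge\Phi(\Phi-1)/\ln\Phi$.

On the minimizing route, the threshold $v=\ln\Phi$ gives $\mathbb E(e^X-1)\le2(\Phi-1)$ and $\mathbb EX\ge\ln\Phi$. Hence $\lambda^{\mathrm s}\le2\lambda^\star$ for this penalty.

### C. Impact of Energy Constraints

An energy budget only removes policies, so Theorem 1 holds for budget-constrained policies with the same unconstrained benchmark $\lambda^{\mathrm s}$.

It fails if the benchmark is also constrained and energy costs depend on the route. Take deterministic delays $0.2$ and $0.8$, energies per update $0.9$ and $0.1$, power budget $1$ and deadline $1$. Alone, the routes have outage at least $1/9$ and $3/4$. Alternating between them without waiting meets the budget and has zero outage.

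## VIII. Conclusion

With one update in flight, $N$ routes provide diversity order at most $2-2^{1-N}$ for every bounded age penalty. This order is attained for age outage, with bounds that match up to absolute constants. We also obtained a square law for i.i.d. intermittent links and the growth rate $2^{m/2}$ for the $m$-th age moment.

The constants have not been optimized, and the extremal routes are tailored to $\varepsilon$. The diversity order within a fixed delay family, such as the gamma or log-normal family, remains open.

## Appendix A: Proof of Lemma 1

Summing over the intervals between deliveries gives

$$
\int_0^{D_n}f(\Delta(t))\,dt=\sum_{i<n}\big[F(X_i+Y_{i+1})-F(Y_i)\big]=\sum_{i<n}c(X_i,Y_{i+1})+F(Y_n),
$$

and $D_n=\sum_{i<n}X_i+Y_n$. The expectations of $Y_n$ and $F(Y_n)$ are bounded, while $T_n\ge(n-1)\min_r\mu_r$. Hence $\rho_r<\infty$ and

$$
J(\pi)=\limsup_n\frac1{T_n}\sum_{i<n}\mathbb E\,c_{R_i}(X_i). \tag{19}
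$$

This gives the first two relations in (1).

Since $Y_i\le X_i$,

$$
\sum_{i<n}\mathbb Eh(Y_{i+1})\le\sum_{i<n}\mathbb Eh(X_i)+\max_r\mathbb E_rh(Y).
$$

Dividing by $T_n$ and passing to the limit proves (2). Taking $h=F\le c_r$ gives the last relation in (1).

Finally, average (3) under any finite-cost policy for route $r$ alone. By (1) and (2), its cost $\lambda$ satisfies $\lambda+\rho_r\mathbb E_rh(Y)\ge\varepsilon+\rho_r\mathbb E_rh(Y)$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* By (19), the threshold rule has cost $\mathbb E_Qc(\max\{v,Y\},Y')/\mathbb E_Q\max\{v,Y\}$. The definition of $c$ gives $c(y,y')\le c(y',y)+F(y)$. Therefore

$$
c(\max\{v,Y\},Y')\le\begin{cases}c(v,Y'),&Y\le v,\\ c(Y,Y'),&v<Y\le Y',\\ F(Y)+c(v,Y),&Y'\le v<Y,\\ F(Y)+c(Y',Y),&v<Y'<Y.\end{cases}
$$

Taking expectations and using the symmetry of $(Y,Y')$ proves (4). Conditioning on $Y$ gives the last assertion. ∎

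*Lemma 3.* We may assume $x>0$. Note that $c(x,x)\le x$ and

$$
c_Q(x)\ge\mathbb P_Q(Y\ge x)\,c(x,x). \tag{20}
$$

If $\mathbb P_Q(Y\ge x)\ge\varepsilon/4$, then (20) gives (5). Otherwise $w_Q(y)\le\varepsilon/4$ for all $y>x$, and (4) gives

$$
2c_Q(x)+\tau_Q\ge\tfrac\varepsilon2\,\mathbb E_Q\max\{x,Y\}\ge\tfrac\varepsilon2\,c(x,x).
$$

For (6), if $x\le y$, use (20) and $\mathbb P_Q(Y\ge x)\ge w_Q(y)$. If $x>y$, then $c_Q(x)\ge x\varphi_Q(y)\ge c(x,x)\,w_Q(y)$. ∎

## Appendix C: Proof of Theorem 3

**Part 1: The bound.** We may assume $\varepsilon=\lambda^{\mathrm o}\in(0,1]$. Fix a policy of cost $\lambda$, and let $M_r=\mathbb E_rc(Y,Y)$.

Every kernel $\nu$ generates i.i.d. delays whose law $Q_\nu$ is a mixture of the $Q_r$. Combining $\nu$ with a threshold rule gives an age-oblivious policy. Hence $Q_\nu$ is $\varepsilon$-costly and satisfies (5).

Conditionally on $Y_i=y$, the set $\mathcal R_i$ has its usual law. The conditional law of $R_i$ is therefore generated by some kernel. Since $X_i\ge Y_i$, (5) gives

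$$
\mathbb E\big[2c_{R_i}(X_i)+\tau_{R_i}\big]\ge\tfrac\varepsilon2\,\mathbb E\,c(Y_i,Y_i).
$$

Averaging over $i$ and using (1),

$$
\sum_r\rho_rM_r\le6\lambda/\varepsilon. \tag{21}
$$

Now fix $n\ge2$ and let $I$ be uniform on $\{0,\dots,n-1\}$. We construct an age-oblivious policy. At each delivery, it draws a pair $(R,\tilde X)$ from the law of $(R_I,X_I)$ conditioned on $\mathcal R_I$ being the currently available set. It uses route $R$ and sampling interval $\max\{\tilde X,Y\}$, where $Y$ is the last delay. If $Y'$ is the next delay, monotonicity gives

$$
c(\max\{\tilde X,Y\},Y')\le c(\tilde X,Y')+c(Y,Y)+c(Y',Y').
$$

This policy has cost at least $\varepsilon$ and mean sampling interval at least $T_n/n$. Thus

$$
\varepsilon\le\frac1{T_n}\sum_{i<n}\mathbb E\big[c_{R_i}(X_i)+2M_{R_i}\big].
$$

Passing to the limit and using (21) gives $\varepsilon\le\lambda+12\lambda/\varepsilon\le13\lambda/\varepsilon$.

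**Part 2: The exponent.** Use the ladder of Section VI with parameter $\varepsilon$ and $f(t)=\mathbf 1\{t>1+\delta\}$. An age-oblivious policy of cost $\lambda$ selects some route $k$ with probability at least $1/N$. Consider an interval $i\ge1$.

- If $k<N$, then $Y_i=x_{k+1}$ and $R_i=k$ with probability at least $p_k/N^2$. By (18), $\mathbb Ec_{R_i}(X_i)\ge p_kq_k2^{-k-3}/N^2=\varepsilon/N^2$.
- If $k=N$, then $X_i\ge\frac14$ gives $\mathbb Ec_{R_i}(X_i)\ge\varepsilon/(4N)$.

With $\rho=\sum_r\rho_r$, both cases give $\lambda\ge\rho\varepsilon/(4N^2)$. Also $x\le c_r(x)+2$ for all $x$ and $r$, so $1\le\lambda+2\rho$. These two inequalities imply $\lambda^{\mathrm o}\ge\varepsilon/(9N^2)$.

On the other hand, $\lambda^\star\le1536\,\varepsilon^{d_N}$. For any $0<d<2$, choose $N$ with $d_N>d$ and let $\varepsilon\to0$. Then $\lambda^\star/(\lambda^{\mathrm o})^d\to0$. ∎

## Appendix D: Proof of Theorem 4

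Put $P=m+1$. Then

$$
c_r(x)+\tau_r=\frac{\mathbb E_r(x+Y)^P}P,\qquad\frac{x^P}P\le c(x,y)\le x(x+y)^m .
$$

**Part 1: Upper bound.** By (19) and Jensen's inequality, $\lambda_r\ge\mu_r^m/P>0$, and the moment assumption makes $\lambda_r$ finite. Rescale time so that $\lambda^{\mathrm s}=1$, and fix a policy of finite cost $\lambda$.

Let $H_r=\mathbb E_r(\frac12+Y)^P$. For $y,y'\ge\frac12$ we have $y+y'\le(\frac12+y)(\frac12+y')$, and hence $c(y,y')\le(\frac12+y)^P(\frac12+y')^P$. Inequality (4) with $\varepsilon=1$ and $v=\frac12$ gives $\frac12\le H_r+2H_r^2$. Thus $H_r\ge\frac14$.

Define $G(x)=\max\{x,\min\{2x,1\}\}$ and $V_r=\mathbb E_rG(Y)^P$. Since $x+Y\ge x$ and $x+Y\ge\min\{2x,1\}(\frac12+Y)$,

$$
c_r(x)+\tau_r\ge\frac{G(x)^P}{4P}.
$$

Lemma 1 then yields

$$
\sum_r\rho_rV_r\le8P\lambda. \tag{22}
$$

For $0\le y\le y'$,

$$
y+y'\le\min\{1+y,2\}\,G(y')\le\max\{\tfrac43,\,2G(y)\}\,G(y').
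$$

For the first inequality, note that $G(y')=2y'$ if $y'\le\frac12$, and $G(y')=\max\{y',1\}$ otherwise. For the second, consider $y\le\frac13$, $\frac13\le y\le\frac12$ and $y\ge\frac12$ separately. Consequently, for $0<b<y\le y'$,

$$
c(y,y')\le(\tfrac43)^mG(y')^P+\frac{2^m}b\,G(y)^PG(y')^P .
$$

In this proof, let $b_r=\min\{x\ge0:\varphi_r(x)\ge\frac14\}$. If $b_r>0$, then (4) at $v=b_r$ gives

$$
b_r\le2\tau_r+4(\tfrac43)^mV_r+2^{m+2}V_r^2/b_r .
$$

Since $\frac43<\sqrt2$, it follows that $b_r\le2\tau_r+6\cdot2^{m/2}V_r$. This also holds when $b_r=0$.

Finally, $x\le4c_r(x)+b_r$ for all $x$. By (1) and (22),

$$
1\le4\lambda+\sum_r\rho_rb_r\le\big(6+48P\,2^{m/2}\big)\lambda\le51P\,2^{m/2}\lambda .
$$

**Part 2: Lower bound.** Let $q=2^{-m/2}$ and $W>1$. Route 1 has delay $1$ with probability $q$, and route 2 has delay $W$ with probability $W^{-P}$. Otherwise each has delay $0$.

Put $h_1(x)=q^{-1}\mathbf 1\{x\ge1\}$ and $h_2(x)=x^P$, so that $\mathbb E_rh_r(Y)=1$. Both routes satisfy $Pc_r(x)\ge x^P\ge x-1$. They also satisfy $Pc_r\ge h_r$; for route 1 this follows from $Pc(1,1)\ge2^m=q^{-2}$. Adding the two bounds gives

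$$
2Pc_r(x)+1\ge x+h_r(x).
$$

By (3), $\lambda^{\mathrm s}\ge1/(2P)$.

Consider the following policy. After a zero delay, wait $1/P$ and use route 1. After a positive delay, use route 2 at once. Divide time into cycles at zero delays.

The first interval of a cycle costs

$$
c_1(1/P)\le\frac{P^{-P}+eq}P\le\frac{(1+e)q}P .
$$

With probability $q$ the cycle continues on route 2, at expected cost

$$
c_2(1)+\frac{W^{-P}}{1-W^{-P}}\,c_2(W)\longrightarrow\frac2P\qquad(W\to\infty).
$$

Each cycle has length at least $1/P$, and $3+e<6$. Hence $\lambda^\star\le6q$ for large $W$, and

$$
\frac{\lambda^{\mathrm s}}{\lambda^\star}\ge\frac{2^{m/2}}{12P}.\qquad\blacksquare
$$
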